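# Weighted sums of Bernoulli variables: existence and failure of convex order minima

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sum of Bernoulli variables with given means and unspecified dependence has a smallest distribution in the convex order. We determine how far this extends to sums with positive weights. If the weights take two values, a minimum exists for arbitrary means and has at most four atoms. For almost every triple of weights and every common mean $p\in(0,1)\setminus\{1/2\}$, the result fails even up to a constant factor. Given two different $L^r$ norms and a constant $C$, the number of variables carrying each weight can be chosen so that no dependence structure brings both norms of the centred sum within a factor $C$ of their minima. For fixed rational $p\ne1/2$, large $d$ and $3\le k\le d$, the worst factor lost in the convex order, with at most $d$ variables and at most $k$ weights, is $d^{\Theta(k)}$.

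## 1 Introduction

This paper studies weighted sums of the components of a vector in $\mathcal F_d(p)$, the Fréchet class of $d$-dimensional Bernoulli distributions with common mean $p$. In credit risk the components indicate the defaults of $d$ obligors, the weights are their exposures and the weighted sum is the loss. A dependence structure whose loss is smallest in the convex order is the safest one for all convex criteria at once.

Such a structure exists when the default probabilities add up to at most one (Dhaene and Denuit, 1999). For equal exposures, Fontana and Semeraro (2022) construct one in $\mathcal F_d(p)$ for every $d$ and rational $p$, and relate it to the minimal mean correlation. Equal exposures with different default probabilities are treated by Bernard et al. (2017), and Cossette et al. (2025) characterize all the minimizers in that case. We ask what remains of these results when the exposures differ.

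It is known that a minimum need not exist, both for general margins (Bernard et al., 2014, Example 3.1) and for weighted Bernoulli variables, where a counterexample follows from a scheduling instance (Example 1 below). These examples show a small gap for particular margins. They leave open the case of two exposure values, and the possibility that some structure is always safest up to a constant factor. We settle both questions, which to our knowledge have not been answered before.

First, we prove that a safest structure exists when the exposures take two values, whatever the default probabilities (Theorem 3.1).

Second, we prove that three values are too many, in a strong sense (Theorem 3.2). For almost every fixed triple of exposures and every $p\in(0,1)\setminus\{1/2\}$, no two different $L^r$ norms of the centred loss can be minimized together up to a factor independent of the numbers of obligors. The exception $p=1/2$ is necessary.

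Third, we measure the failure for fixed rational $p\neq1/2$ with denominator $t$ (Theorem 4.1). With at most $d$ obligors and at most $k$ exposure values, where $d$ is large and $3\le k\le d$, the worst factor lies between $d^{ck}$ and $td^k$, with $c=c(p)>0$. For $k=3$ an explicit family gives a factor of order at least $d^{1/4}$.

Several tools come from other areas. Unimodular triangles are used for scheduling with two job lengths by McCormick et al. (2001), and the exchange of diagonals in Theorem 3.1 is the flip of lattice triangulations (see Caputo et al., 2015). The passage from one example to almost every triple uses the correspondence between linear forms and orbits of lattices (Dani, 1985). For large $k$ we use the ill-conditioned matrices of Alon and Vu (1997).

Section 2 defines the factor and bounds it from above. Section 3 treats two and three exposure values, Section 4 treats many values, and Section 5 lists some remaining questions.

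## 2 Preliminaries and motivation

### 2.1 Notation

We write $X\in\mathcal F_d(p_1,\dots,p_d)$ if $X$ takes values in $\{0,1\}^d$ and $E[X_j]=p_j$. If all means equal $p\in(0,1)$ we write $\mathcal F_d(p)$ and put $q=1-p$. Fractions $s/t$ are in lowest terms, $e_j$ is a unit vector and $|x|$ is the sum of the entries of a non-negative vector $x$.

A *portfolio* is a partition of $\{1,\dots,d\}$ into groups $I_1,\dots,I_k$, with sizes $n=(n_1,\dots,n_k)$ and positive exposures $w=(w_1,\dots,w_k)$. The default counts, the loss and the centred loss are
$$S_i=\sum_{j\in I_i}X_j,\qquad L_X=\sum_{i=1}^kw_iS_i,\qquad \bar L_X=L_X-E[L_X].$$
The count vector lies in the box $\mathcal B(n)=\prod_i\{0,\dots,n_i\}$.

The count vectors of $\mathcal F_d(p)$ have exactly the laws on $\mathcal B(n)$ with mean $pn$: given the counts, choose the defaulting obligors uniformly in each group. Moreover, $X\mapsto\mathbf 1-X$ exchanges $p$ and $q$ and changes the sign of $\bar L_X$. In statements about $p\ne1/2$ we may therefore assume $p<1/2$.

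For bounded variables, $Y\le_{cx}Z$ means $E[\phi(Y)]\le E[\phi(Z)]$ for every convex $\phi$. Equivalently, the means agree and $E[(Y-x)^+]\le E[(Z-x)^+]$ for all $x$ (Shaked and Shanthikumar, 2007, Section 3.A). In this case $Y$ lies between the essential infimum and supremum of $Z$, and $\|Y\|_r\le\|Z\|_r$ for $1\le r\le\infty$.

### 2.2 Approximate minima in the convex order

**Definition 2.1.** For a portfolio and a mean $p$, let $\kappa$ be the infimum of the $C\ge1$ for which some $X^*\in\mathcal F_d(p)$ satisfies
$$\bar L_{X^*}\le_{cx}C\,\bar L_X\qquad\text{for all }X\in\mathcal F_d(p).\tag{2.1}$$
Let $K_k(d,p)$ be the supremum of $\kappa$ over portfolios with at most $k$ groups and at most $d$ obligors.

A safest structure satisfies (2.1) with $C=1$. In general, (2.1) says that the expected shortfall of $\bar L_{X^*}$ is within a factor $C$ of the best possible at every confidence level. It implies $\|\bar L_{X^*}\|_r\le Cm_r$ for all $r$, where
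$$m_r=\min_{X\in\mathcal F_d(p)}\|\bar L_X\|_r.$$

**Example 1.** Take $p=1/3$ and exposures $13,9,9,6,6,6$, a standard instance in scheduling on three machines (see Alon et al., 1997, 1998). Three equally likely disjoint sets of defaults can give the losses $13,18,18$, or the losses $19,15,15$. A minimal loss would thus lie in $[15,18]$. This is impossible when the first obligor defaults.

If all masses are multiples of $1/3$, then $\|\bar L_X\|_\infty\le3\|\bar L_X\|_1$. To separate two norms by an unbounded factor at a fixed $p$, we will need scenarios of very small probability. We first record two elementary limits on what can be achieved.

**Proposition 2.1.** *If $p=1/2$, every portfolio has a safest structure.*

*Proof.* Let $x\in\{0,1\}^d$ minimize the absolute centred loss, with minimum $a$, and let $X^*$ be uniform on $\{x,\mathbf 1-x\}$. Then $\bar L_{X^*}=\pm a$, while $|\bar L_X|\ge a$ for every $X$. If $a=0$, use Jensen's inequality. Otherwise, a convex function lies above its secant through $\pm a$ outside $(-a,a)$, and we take expectations. ∎

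**Proposition 2.2.** *If $p=s/t$, then $K_k(d,p)\le td^k$.*

*Proof.* Minimize $E[\bar L_X^+]$ at an extremal point of the polytope of laws on $\mathcal B(n)$ with mean $pn$, and let $X^*$ have this count law. Its support $x^0,\dots,x^j$ is affinely independent, so $j\le k$. The vectors $x^i-x^0$ have length at most $d$, so by Hadamard's inequality their matrix has a non-zero minor $\delta$ of order $j$ with $|\delta|\le d^k$. By Cramer's rule every mass is a multiple of $1/(t|\delta|)$. Since $\bar L_{X^*}$ is centred, it follows that
$$\|\bar L_{X^*}\|_\infty\le td^kE[\bar L_{X^*}^+]\le td^kE[\bar L_X^+]\qquad\text{for all }X.$$
It remains to see that centred variables with $|Y|\le a=E[Z^+]$ satisfy $Y\le_{cx}Z$. For $x\ge0$ we have $E[(Y-x)^+]\le(a-x)^+\le E[(Z-x)^+]$. For $x<0$, apply this to $-Y$ and $-Z$ and use the equality of the means. ∎

## 3 Main results

### 3.1 Two exposure values

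In this subsection there are two groups and the means $p_1,\dots,p_d$ are arbitrary. Let $S_i^U$ be the count of group $i$ under the upper Fréchet bound, and let $\mu_i=E[S^U_i]$. We start with a form of the Gale–Ryser criterion.

**Proposition 3.1.** *A finitely supported random vector $\xi$ in $\mathbb Z^2$ is distributed as the count vector of some $X\in\mathcal F_d(p_1,\dots,p_d)$ if and only if*
$$E[\xi]=\mu,\qquad E[(\xi_i-j)^+]\le E[(S_i^U-j)^+]\quad(i=1,2,\ j\in\mathbb Z).\tag{3.1}$$

*Proof.* Condition (3.1) says that $\xi_i\le_{cx}S_i^U$. It is necessary because comonotonic sums are largest in the convex order (Kaas et al., 2000).

Conversely, (3.1) gives $0\le\xi_i\le n_i$. The mean vectors of the Bernoulli vectors indexed by $I_i$ whose sum has the law of $\xi_i$ form a compact convex set. Its support function at $\theta$ is $E[T_\theta(\xi_i)]$, where $T_\theta(j)$ is the sum of the $j$ largest entries of $\theta$. Since $T_\theta$ is concave,
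$$\sum_{j\in I_i}\theta_jp_j\le E[T_\theta(S_i^U)]\le E[T_\theta(\xi_i)].$$
Hence the set contains $(p_j)_{j\in I_i}$. Finally, join the two groups conditionally independently given $\xi$. ∎

A *cell* is the image of $\{0,1\}^2$ under an affine bijection of $\mathbb Z^2$.

**Proposition 3.2.** *If a convex function $\Psi:\mathbb R^2\to\mathbb R$ agrees with an affine function $A$ on a cell, then $\Psi\ge A$ on $\mathbb Z^2$.*

*Proof.* We may assume that the cell is $\{0,1\}^2$ and $A=0$. By the symmetries of the square it is enough to consider $z$ with $z_1,z_2\ge1$. Then
$$(z_1+z_2-1)(1,1)=z+(z_1-1)(0,1)+(z_2-1)(1,0),$$
and convexity gives $\Psi(z)\geq0$. ∎

**Theorem 3.1.** *For every portfolio with two groups and all $p_1,\dots,p_d\in[0,1]$, there is $X^*\in\mathcal F_d(p_1,\dots,p_d)$ with $L_{X^*}\le_{cx}L_X$ for every $X$ in the class. The loss $L_{X^*}$ takes at most four values.*

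*Proof.* Put $\ell(x)=w_1x_1+w_2x_2$. Let $\mathcal K$ be the set of laws that satisfy (3.1) and are supported in some cell. It contains the laws with mean $\mu$ on a unit square around $\mu$, for which $E[(\xi_i-j)^+]=(\mu_i-j)^+$. It is compact, because the box has finitely many subsets. Let $\xi^*$ minimize $E[\ell(\xi)^2]$ over $\mathcal K$. If $\ell(\xi^*)$ is constant we conclude by Jensen's inequality, so assume it is not.

There is a cell $\{u,v,c,c'\}$ containing the support of $\xi^*$ such that $u$ and $v$ have positive mass and
$$u+v=c+c',\qquad \ell(c),\ell(c')\in[\ell(u),\ell(v)].$$
To see this, distinguish three cases.

- If the support has four points, let $u$ minimize $\ell$ and let $v$ be the opposite vertex.
- If it has three points, they form an affine basis of $\mathbb Z^2$. Call them $u,c,v$ in increasing order of $\ell$ and set $c'=u+v-c$.
- If it has two points $u,v$, with $\ell(u)<\ell(v)$, complete them to an affine basis by a point $c$. Adding an integer multiple of $v-u$ to $c$, we obtain $\ell(c)\in[\ell(u),\ell(v)]$. Set $c'=u+v-c$.

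Write $\delta(\psi)=\psi(u)+\psi(v)-\psi(c)-\psi(c')$. Fix a convex $\phi$ and put $\psi=\phi\circ\ell$, so that $\delta(\psi)\ge0$.

Suppose that $\delta(\psi)>0$. Then $\ell(u)<\ell(c)<\ell(v)$, and so $\delta(\ell^2)>0$. Remove a small mass $\varepsilon$ from each of $u,v$ and add it to each of $c,c'$. This preserves the mean and lowers $E[\ell^2]$, so it must violate (3.1). It changes the expectation of $F(x)=(x_i-j)^+$ by $-\varepsilon\delta(F)$, which is non-zero for only finitely many $(i,j)$. Hence there is such an $F$ with $\delta(F)<0$ whose constraint in (3.1) is an equality for $\xi^*$. Put $\tau=-\delta(\psi)/\delta(F)>0$. If instead $\delta(\psi)=0$, put $\tau=0$ and $F=0$.

In both cases $\Psi=\psi+\tau F$ is convex and $\delta(\Psi)=0$, so $\Psi$ agrees on the cell with an affine function $A$. For every $\xi$ satisfying (3.1), Proposition 3.2 gives
$$E[\psi(\xi)]+\tau E[F(\xi)]\ge A(\mu)=E[\psi(\xi^*)]+\tau E[F(\xi^*)].$$
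Since $E[F(\xi)]\le E[F(\xi^*)]$, we obtain $E[\psi(\xi)]\ge E[\psi(\xi^*)]$. The choice of $\xi^*$ did not depend on $\phi$, and Proposition 3.1 provides $X^*$. ∎

Two variables ordered in the convex order have the same law if they have the same variance. With two exposure values, the safest structures are therefore exactly those that minimize the variance of the loss.

**Example 2.** Let $L=3X_1+2X_2+2X_3$, with means $1/2,3/4,1/4$. Take $\xi^*$ uniform on $u=(0,1)$, $v=(1,1)$, $c=(1,0)$ and $c'=(0,2)$. The last step of the proof applies with $F=(x_2-1)^+$. The minimal loss is uniform on $\{2,3,4,5\}$, so four atoms can be necessary. In this safest structure $X_2$ and $X_3$ are comonotonic.

### 3.2 A configuration of six points

We construct two laws on $\mathbb Z^3$ with the same mean. Under the first the centred loss is almost always zero, but has a rare large value. Under the second it is uniformly bounded. We then show that no law has both advantages.

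Fix $\lambda=s/t\in(0,1/2)$, put $\sigma=t-s\ge2$, and take integers $\Delta\ge2$ and $N\ge1$. On $\mathbb R^3$ define
$$Y(z)=\Delta z_1+(\Delta+1)z_2,\qquad Z(z)=\sigma(z_1+z_2)+(\sigma N+1)Y(z)=:Z_1z_1+Z_2z_2.$$
The vectors $\gamma=(\Delta+1,-\Delta,0)$ and $u=(-1,1,0)-N\gamma$ satisfy
$$Y(\gamma)=0,\quad Z(\gamma)=\sigma,\quad Y(u)=Z(u)=1,\quad e_1=\Delta u+(1+N\Delta)\gamma.\tag{3.2}$$
Let $b=(b_1,b_2,0)$, where $b_1,b_2$ are large positive integers, and set
$$W=Y(b),\qquad M=Z(b)+1,\qquad \zeta=\frac{se_3+\sigma b+\gamma}{t},\qquad \ell(z)=Y(z)+Wz_3.$$
Then $\ell(\zeta)=W$ and $Z(\zeta)=(1-\lambda)M$. The role of the centred loss is played by
$$D(z)=\ell(z-\zeta)=Y(z)+W(z_3-1).$$
With $\eta=1/(t(1+N\Delta))$, Table 1 defines two laws $\pi$ and $\pi'$. By (3.2), both have mean $\zeta$.

| $z$ | $D(z)$ | $Z(z)$ | $\pi(z)$ | $\pi'(z)$ |
|---|---|---|---|---|
| $e_3$ | $0$ | $0$ | $\lambda-\eta$ | $\lambda$ |
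| $e_3+e_1$ | $\Delta$ | $Z_1$ | $\eta$ | $0$ |
| $b$ | $0$ | $M-1$ | $1-\lambda-\eta\Delta$ | $0$ |
| $b-u$ | $-1$ | $M-2$ | $\eta\Delta$ | $0$ |
| $b+u$ | $1$ | $M$ | $0$ | $(\sigma-1)/t$ |
| $b+\gamma-(\sigma-1)u$ | $1-\sigma$ | $M$ | $0$ | $1/t$ |

*Table 1: the six points and the two laws.*

Let
$$\Omega=\{z\in\mathbb Z^3:\ z_1,z_2\ge0,\ \text{and } Z(z)\le M\text{ whenever }z_3\le0\}.$$

**Proposition 3.3.** *Every integrable law on $\Omega$ with mean $\zeta$ satisfies*
$$E|D|+3\sigma N\,E\big[|D|\mathbf 1_{\{|D|\ge\Delta\}}\big]>1/2.\tag{3.3}$$

*Proof.* The affine function $J(z)=M(1-z_3)-Z(z)$ vanishes at $\zeta$, and $1-\zeta_3=1-\lambda>1/2$. It is thus enough to prove, on $\Omega$, that
$$1-z_3\le J+|D|+3\sigma N|D|\mathbf 1_{\{|D|\ge\Delta\}}.$$

If $z_3\le-1$, then $J\ge-Mz_3\ge1-z_3$.

If $z_3=0$, then $J\ge0$. Since $Z\equiv Y\pmod\sigma$ on $\mathbb Z^3$, we have $D+J\equiv1\pmod\sigma$. The integers $D$ and $J$ are not both zero, so $J+|D|\ge1$.

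If $z_3\ge1$, we show that the right side is non-negative. For $z_1,z_2\geq0$ we have $z_1+z_2\le Y/2$, hence $Z\le2\sigma NY$. In particular $M\le3\sigma NW$. Therefore
$$-J=M(z_3-1)+Z\le3\sigma ND.$$
Either $z=e_3$ and $J=0$, or $D\ge\Delta$. The claim follows in both cases. ∎

**Corollary 3.1.** *For rational $p\in(0,1)\setminus\{1/2\}$ there is $c_p>0$ such that $K_3(d,p)\ge c_pd^{1/4}$ for all $d$.*

*Proof.* Let $\lambda=p<1/2$ and $N=\Delta$. For a large constant $C_p$, choose $b_1,b_2\in[C_p\Delta^2,C_p\Delta^2+s]$ so that $s$ divides $\sigma b_i+\gamma_i$. This is possible because $\gcd(\sigma,s)=1$. Consider the portfolio
$$n=\Big(\frac{\sigma b_1+\gamma_1}{s},\frac{\sigma b_2+\gamma_2}{s},M+1\Big),\qquad w=(\Delta+WZ_1,\ \Delta+1+WZ_2,\ W).$$
It has $O_p(\Delta^4)$ obligors.

The affine bijection $z\mapsto(z_1,z_2,z_3+M-Z(z))$ of $\mathbb Z^3$ sends $\zeta$ to $pn$ and turns $D$ into the centred loss. The preimage of $\mathcal B(n)$ lies in $\Omega$. The six points are mapped into $\mathcal B(n)$. For the third coordinate this follows from Table 1. For the first two it holds when $C_p$ is large, because $\sigma/s>1$ and the entries of $u,\gamma$ are $O(\Delta^2)$.

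Suppose that (2.1) holds with $C<\Delta/t$. Comparison with $\pi'$ gives $|\bar L_{X^*}|<\Delta$. Comparison with $\pi$ gives $E|\bar L_{X^*}|\le2C\eta\Delta<2/t^2<1/2$. This contradicts (3.3), so $\kappa\ge\Delta/t$. Take $\Delta$ of order $d^{1/4}$. Small $d$ are covered by $\kappa\geq1$. ∎

### 3.3 Almost every triple of exposures

The exposures in Corollary 3.1 depend on $\Delta$. We now show that almost every fixed triple reproduces the same configuration at a suitable scale, for irrational $p$ as well.

Fix $p$. A *frame* $\mathfrak f=(a_1,a_2,a_3,\ell,\nu,\zeta)$ consists of four linear forms on $\mathbb R^3$, a vector $\nu\in(0,\infty)^3$ and a point $\zeta\in\mathbb R^3$. We associate with it the set
$$\mathcal Z(\mathfrak f)=\{z\in\mathbb Z^3:\ -p\nu_i\le a_i(z-\zeta)\le q\nu_i,\ i=1,2,3\}.$$
The frame is *realized by* $w\in(0,\infty)^3$ if there are group sizes $n$, a matrix $U\in GL_3(\mathbb Z)$ and $c_0,\dots,c_3>0$ with
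$$a_i(z)=c_i(Uz)_i,\quad \nu_i=c_in_i,\quad \ell(z)=c_0w^\top Uz,\quad pn-U\zeta\in\mathbb Z^3.$$
In that case $z\mapsto pn+U(z-\zeta)$ maps $\mathcal Z(\mathfrak f)$ bijectively onto $\mathcal B(n)$ and sends $\zeta$ to $pn$. Under this map $\ell(z-\zeta)$ is $c_0$ times the centred loss.

We use the following known fact (Kleinbock et al., 2017, (1.4) and Theorem 1.1). Let
$$G_Tx=\big(x_1/T,\ x_2/T,\ T^2(\alpha_1x_1+\alpha_2x_2+x_3)\big).$$
For almost every $(\alpha_1,\alpha_2)\in\mathbb R^2$, the lattices $G_T\mathbb Z^3$, parametrized by $\log T\ge0$, equidistribute in $SL_3(\mathbb R)/SL_3(\mathbb Z)$. Let $\mathcal W$ be the set of $w\in(0,\infty)^3$ for which this holds with $\alpha_i=w_i/w_3$. It has full Lebesgue measure. For $w\in\mathcal W$ and any real matrix $V$ of determinant $\pm1$, there are therefore $T_j\to\infty$ and $U_j\in GL_3(\mathbb Z)$ with
$$G_{T_j}U_j\to V.\tag{3.4}$$

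**Proposition 3.4.** *Let $w\in\mathcal W$. Let $\mathfrak f$ be a frame such that $a_1+a_2+a_3=0$ and $a_1,a_2,\ell$ are linearly independent.*

1. *If $p=s/t$ and $t\zeta\in\mathbb Z^3$, then $\mathfrak f$ is a limit of frames realized by $w$ with the same point $\zeta$.*
2. *If $p$ is irrational, then $\mathfrak f$ is a limit of frames realized by $w$.*

*Proof.* Choose $c>0$ so that the matrix $V$ with rows $a_1/(cw_1)$, $a_2/(cw_2)$, $\ell/(cw_3)$ has determinant $\pm1$. With $T_j,U_j$ as in (3.4), put
$$a_i^j(z)=\frac{cw_i}{T_j}(U_jz)_i,\qquad \ell^j(z)=cT_j^2w^\top U_jz.$$
Then $a_1^j\to a_1$, $a_2^j\to a_2$ and $\ell^j\to\ell$. Since $\sum_ia_i^j=\ell^j/T_j^3\to0$, also $a_3^j\to a_3$. Any choice of integers $n_i^j=\nu_iT_j/(cw_i)+O(1)$ gives $\nu_i^j:=cw_in_i^j/T_j\to\nu_i$.

In case 1, choose these integers so that $sn^j\equiv U_j(t\zeta)\pmod t$. Then $pn^j-U_j\zeta\in\mathbb Z^3$, as required.

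In case 2, let $v$ span $\ker a_1\cap\ker a_2$. It suffices to treat a dense set of frames. We may thus assume that $v$ is orthogonal to none of the countably many non-zero vectors $pm-m'$, where $m,m'\in\mathbb Z^3$ are not both zero.

By Kronecker's theorem, the image of $\mathbb Z^3$ under $z\mapsto(pz,a_1(z),a_2(z))$ is then dense in $(\mathbb R/\mathbb Z)^3\times\mathbb R^2$. Indeed, a character trivial on the image gives an identity of linear forms $pm^\top+\theta_1a_1+\theta_2a_2=m'^\top$, with $m,m'\in\mathbb Z^3$. Evaluation at $v$ forces $m=m'=0$, and then $\theta_1=\theta_2=0$.

Pass to a subsequence along which $pU_j^{-1}n^j$ converges modulo $\mathbb Z^3$, say to $\zeta^0$. Fix $z^0\in\mathbb Z^3$ with all $|a_i(z^0)|<\nu_i$, and replace $n^j$ by $n^j+U_jz^0$. We obtain realized frames whose limit has the same four forms as $\mathfrak f$. The limit has the numbers $\nu_i+a_i(z^0)$ in place of $\nu_i$, and any prescribed point of $\zeta^0+pz^0+\mathbb Z^3$ in place of $\zeta$. By density, these limits come arbitrarily close to $\mathfrak f$. ∎

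**Theorem 3.2.** *Let $w$ belong to the set $\mathcal W$ of full measure. Let $p\in(0,1)\setminus\{1/2\}$, $1\le r<r'\le\infty$ and $C\ge1$. There is a portfolio with exposures $w_1,w_2,w_3$ for which no $X\in\mathcal F_d(p)$ satisfies both*
$$\|\bar L_X\|_r\le Cm_r\qquad\text{and}\qquad\|\bar L_X\|_{r'}\le Cm_{r'}.\tag{3.5}$$
*In particular, $\kappa$ is unbounded over the portfolios with these three exposures.*

*Proof.* Assume $p<1/2$. We use Section 3.2 with $\lambda=p$ if $p$ is rational, and with any rational $\lambda\in(p,1/2)$ otherwise.

*Step 1: the parameters.* Fix a finite $\rho$ with $r<\rho\le r'$ and let $N=\lceil\Delta^{(r+\rho)/2-1}\rceil$. Let $\varepsilon$ be the $L^r$ norm of $D$ under $\pi$. As $\Delta\to\infty$,
$$\varepsilon^r=\eta(\Delta^r+\Delta)\le2\Delta^{r-1}/N\to0,\qquad N\Delta^{1-\rho}\to0.$$
Fix $\Delta$ so large that
$$C\varepsilon+3\sigma N\Delta^{1-\rho}(C\sigma)^\rho<1/2.\tag{3.6}$$

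*Step 2: the frame.* Consider the affine functions
$$A_1(z)=Z_1z_1+\tfrac12,\qquad A_2(z)=Z_2z_2+\tfrac12,\qquad A_3(z)=M-Z(z)+\tfrac12.$$
Let $\mathfrak f$ consist of their linear parts $a_i$, the numbers $\nu_i=A_i(\zeta)/p$, and the form $\ell$ and the point $\zeta$ of Section 3.2. For large $b_1,b_2$ it satisfies the hypotheses of Proposition 3.4. The set $\mathcal Z(\mathfrak f)$ is defined by $0\le A_i(z)\le\nu_i$, so it is contained in $\Omega$.

For large $b_1,b_2$, the six points satisfy these inequalities strictly. For $i=3$ this holds because $0\le Z\le M$ at those points and $\nu_3=(\lambda M+\frac12)/p>M+1$. For $i=1,2$, their coordinates are $0$, $1$ or $b_i+O(1)$, while $\zeta_i/p=(1-\lambda)b_i/p+O(1)$ and $1-\lambda>p$. Fix such a $b$.

*Step 3: the portfolios.* Let $\mathcal P$ be the convex hull of the five points of Table 1 other than $e_3+e_1$. It has non-empty interior and contains $\zeta$, and $|D|\le\sigma$ on it. There are frames $\mathfrak f^j\to\mathfrak f$ realized by $w$ with
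$$\zeta^j\in(1-1/j)\zeta+(1/j)\mathcal P.$$
For rational $p$ we can take $\zeta^j=\zeta$. For irrational $p$, apply Proposition 3.4 with $\zeta$ replaced by an interior point of the displayed set.

For large $j$ the six points belong to $\mathcal Z(\mathfrak f^j)$. Mixing $\pi$ or $\pi'$ with a suitable law on the five points, with weight $1/j$, gives laws with mean $\zeta^j$. Put $D^j(z)=\ell^j(z-\zeta^j)$. Under the first mixture $\|D^j\|_r\to\varepsilon$. Under the second, $\limsup\|D^j\|_\infty\le\sigma$.

*Step 4: the limit.* Suppose that (3.5) can be satisfied in each of these portfolios. Then there are random points $\xi^j\in\mathcal Z(\mathfrak f^j)$ with mean $\zeta^j$ and
$$\limsup\|D^j(\xi^j)\|_1\le C\varepsilon,\qquad\limsup\|D^j(\xi^j)\|_\rho\le C\sigma.$$
The variables $a_1^j(\xi^j)$ and $a_2^j(\xi^j)$ are uniformly bounded, and $(a_1^j,a_2^j,\ell^j)$ converges to an invertible map. Hence $\xi^j$ is bounded in $L^\rho$. Since $\rho>1$, the sequence is tight and uniformly integrable, and a subsequence converges in law to a point $\xi\in\mathbb Z^3$ with mean $\zeta$.

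Each atom of $\xi$ lies in infinitely many $\mathcal Z(\mathfrak f^j)$, hence in $\mathcal Z(\mathfrak f)\subseteq\Omega$. Fatou's lemma gives $\|D(\xi)\|_1\le C\varepsilon$ and $\|D(\xi)\|_\rho\le C\sigma$. As $|D|\mathbf 1_{\{|D|\ge\Delta\}}\le\Delta^{1-\rho}|D|^\rho$, inequality (3.6) contradicts (3.3). ∎

For instance, take $r=1$ and $r'=2$. In the resulting portfolios, every structure of minimal variance has a stop-loss premium at the mean that is more than $C$ times the best possible. By Theorem 3.1, this ratio is one when there are two exposure values.

## 4 Lower bounds for many exposure values

Throughout this section $p=s/t<1/2$, except in the statement of Theorem 4.1. We show that the exponent in Proposition 2.2 has the right order. The first step turns linear constraints into additional obligors, using slack variables and the classical aggregation of integer equations into one.

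**Proposition 4.1.** *Let $\mathcal B(n)$ be a box of dimension $k$. Let $g_1,\dots,g_l$ be affine functions with integer coefficients and $g_j(pn)>0$, and put*
$$\mathcal Z=\{x\in\mathcal B(n):\ 0\le g_j(x)\le g_j(pn)/p\ \text{ for all }j\},\qquad d_1=|n|+t\sum_jg_j(pn).$$
*Let $D$ be an affine function vanishing at $pn$, and let $\eta>0$. Suppose that, among the laws on $\mathcal Z$ with mean $pn$, one has $D\ge-\eta$ almost surely, one has $D\le\eta$ almost surely, and none has $|D|<1$ almost surely. Then some portfolio with $k+l+1$ groups and at most $td_1$ obligors has $\kappa\ge1/\eta$.*

*Proof.* For each $j$ add a group of size $tg_j(pn)$, with count $x_j'$. Add a last group of size $(t-s)d_1$, with count $x''$. The affine functions
$$\Phi_j=x_j'-sg_j(x)\quad(j\le l),\qquad\Phi_{l+1}=x''+s(|x|+|x'|-d_1)$$
vanish at the mean count vector. Since $s<t-s$, their common zeros in the enlarged box project bijectively onto $\mathcal Z$. This bijection matches the laws that have the required means.

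Define the exposures so that the centred loss is $D(x)+\sum_{j=1}^{l+1}R^j\Phi_j$. For large $R$ they are positive, because every count has a positive coefficient in $\Phi_{l+1}$. For large $R$ the centred loss also has absolute value at least one at each point of the box where some $\Phi_j\ne0$.

If (2.1) held with $C<1/\eta$, the two given laws would force $|\bar L_{X^*}|\le C\eta<1$. All $\Phi_j$ would then vanish almost surely, and we would obtain a law on $\mathcal Z$ with mean $pn$ and $|D|<1$. ∎

**Proposition 4.2.** *There is $C_p\ge1$ with the following property. Let $B$ be an invertible $m\times m$ integer matrix whose entries are bounded in absolute value by an integer $\beta$. Suppose that $B^{-1}$ has an entry of absolute value $H$. Then some portfolio with at most $C_pm$ groups and at most $C_pm\beta$ obligors has $\kappa\ge H$.*

*Proof. Step 1: a linear system.* Let $f=B^{-1}e_j$ be the column containing that entry. Changing the signs of columns of $B$, we may assume $f\ge0$. The matrix
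$$A_0=\begin{pmatrix}t&t\mathbf 1^\top\\-e_j&B\end{pmatrix},$$
indexed by $0,\dots,m$, is invertible, and
$$c:=A_0^{-1}e_0=\eta\,(1,f),\qquad\eta=\frac1{t(1+|f|)}\le\frac1H.$$
Thus $c\ge0$, $c_0=\eta$ and $|c|=1/t$. Let $A$ be the block diagonal matrix with two copies of $A_0$, and let $0,0'$ be the first indices of the two blocks.

With $\Sigma$ the set consisting of the origin and the unit vectors of $\mathbb Z^{2m+2}$, define three sets of pairs $(z,y)$:
$$P_1=\{(z,Az):z\in\Sigma\},\qquad P_2=\{(-z,0):z\in\Sigma\},\qquad P_3=\{(0,-e_0),(0,-e_{0'})\}.$$
They are the integer solutions of the following systems, where an equation counts as two inequalities:

- for $P_1$: $z\ge0$, $\sum_iz_i\le1$, $y=Az$;
- for $P_2$: $z\le0$, $\sum_iz_i\ge-1$, $y=0$;
- for $P_3$: $z=0$, $y\le0$, $y_0+y_{0'}=-1$, and $y_i=0$ for $i\ne0,0'$.

These are $O(m)$ inequalities $g\ge0$. Each $g$ satisfies $|g|\le2t\beta$ on $P_1\cup P_2\cup P_3$, a set that contains the origin.

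*Step 2: selecting one of the three sets.* Take two groups of size one, with counts $h_1,h_2$, and put $h_3=1-h_1-h_2$. For each coordinate of $z$ and $y$ take a group of size $t^2\beta$, whose count is that coordinate plus $st\beta$. The required means are then $E[h]=(p,p,1-2p)$ and $E[z]=E[y]=0$. Every value in $[-t\beta,t\beta]\cap\mathbb Z$ is available for each coordinate.

We apply Proposition 4.1 with the following functions. The first is $s(1-h_1)-h_2$. Its mean is $p(t-s-1)\ge ps$, so its only effect is to exclude $h_1=h_2=1$. Consequently $h$ is a unit vector.

Next, put $Q=3t^2\beta$, and for each inequality $g\geq0$ describing $P_i$ take the function $g+Q(1-h_i)$. These functions force $(z,y)\in P_i$ when $h_i=1$. Conversely, at each point with $h=e_{i'}$ and $(z,y)\in P_{i'}$, for any $i'$, all of them lie in $[0,Q+2t\beta]$. Since $E[1-h_i]\ge p+1/t$, their means are at least
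$$Q(p+1/t)-2t\beta=pQ+t\beta\ge p(Q+2t\beta),$$
so the upper constraints hold as well. Hence
$$\mathcal Z=\bigcup_{i=1}^3\{h=e_i,\ (z,y)\in P_i\}.$$
There are $O(m)$ groups and functions, and $d_1=O_p(m\beta)$.

*Step 3: the loss.* Let $D=(A^{-1}y)_0-(A^{-1}y)_{0'}$, and consider a law on $\mathcal Z$ with the required mean. Let $u_i$ be the mass of $(e_i,Ae_i)\in P_1$, and let $v,v'$ be the masses of the two points of $P_3$. Then $v+v'=1-2p$. The condition $E[y]=0$ reads $Au=ve_0+v'e_{0'}$, so $u=(vc,v'c)$. Therefore $u_0+u_{0'}>0$. At the two corresponding points $D=\pm1$, so no such law has $|D|<1$ almost surely.

Conversely, take $v=1-2p$, $v'=0$ and $u=(vc,0)$, so that $|u|\le1/t\le p$. Give the mass $u_i$ also to $(-e_i,0)\in P_2$, and put the mass $p-|u|$ at the origin of each of $P_1$ and $P_2$. This law has the required mean, and $D\in\{-\eta,0,1\}$. Exchanging the two blocks gives a law with $D\in\{-1,0,\eta\}$. Proposition 4.1 yields $\kappa\ge1/\eta\ge H$. ∎

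**Theorem 4.1.** *Let $p=s/t\in(0,1)\setminus\{1/2\}$. There are $c>0$ and $d_0$, depending only on $p$, such that*
$$d^{ck}\le K_k(d,p)\le t\,d^k\qquad\text{for all }d\ge d_0\text{ and }3\le k\le d.$$

*Proof.* The upper bound is Proposition 2.2. For the lower bound assume $p<1/2$, let $C_p$ be as in Proposition 4.2 and let $d$ be large.

If $k<4C_p$, Corollary 3.1 gives $K_k(d,p)\ge d^{1/5}\ge d^{k/(20C_p)}$. Otherwise put $m=\lfloor k/C_p\rfloor$, so that $m-1\ge k/(2C_p)$.

If $k\le\sqrt d$, let $\beta=\lfloor\sqrt d\rfloor$. Let $B$ have ones on the diagonal, $-\beta$ just above it and zeros elsewhere. Then $C_pm\beta\le d$, and Proposition 4.2 applies with $H=\beta^{m-1}\ge d^{k/(6C_p)}$.

If $k>\sqrt d$, we use the theorem of Alon and Vu (1997): the largest absolute value of an entry of the inverse of an invertible $m\times m$ matrix with entries in $\{0,1\}$ is $m^{(1/2+o(1))m}$. Here $m\ge d^{1/3}$ and $C_pm\le k\le d$. Proposition 4.2 applies with $\beta=1$ and $H\ge m^{m/3}\ge d^{k/(18C_p)}$. ∎

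## 5 Conclusion

Fix $p\in(0,1)$ and $k\geq1$. By Proposition 2.1 and Theorems 3.1 and 3.2, the following statements are equivalent:

1. every portfolio with at most $k$ exposure values has a safest dependence structure in $\mathcal F_d(p)$;
2. the same holds up to a factor that depends only on $k$ and $p$;
3. $k\le2$ or $p=1/2$.

The lower bounds concern ratios between risks. In absolute terms the centred loss can always be kept within $w_1+\dots+w_k$, by rounding each mean count at random.

Three questions remain. For rational $p\neq1/2$, the growth exponent of $K_3(d,p)$ lies between $1/4$ and $3$, and we have not determined it. For irrational $p$, Theorem 3.2 gives no rate. Finally, it would be interesting to describe the null set of triples of exposures for which $\kappa$ stays bounded at a given $p\ne1/2$.
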